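# Loop Cutsets and the Phase Transition of Tractability in Acyclic Random Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the treewidth of Bayesian networks on $n$ nodes in which every node selects its parents uniformly at random among its predecessors. For every choice of the numbers of parents, we prove that the probability of having treewidth at most $w$ but no loop cutset of size $O(w\ln(2n/w))$ is at most $e^{-w}$. A construction shows that this order is optimal when $w$ is at least a fixed positive power of $n$. We then consider the model in which node $j$ selects each predecessor independently with probability $c/j$, for a fixed $0<c\le1$. For $c\le 1/4$, including the critical point, the expected treewidth exceeds the expected maximum number of parents by only a constant. For $c>1/4$, the treewidth is with high probability within an absolute constant factor of $n\exp(-\pi/\sqrt{c-1/4})$.

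## 1 INTRODUCTION

The two classical methods of exact inference in Bayesian networks depend on different structural parameters. The join-tree algorithm is exponential in the treewidth of the moral graph. Cutset conditioning is exponential in the size of a loop cutset plus the maximum number of parents [2, 3]. In the worst case these parameters are far apart. For example, if each node has its two immediate predecessors as parents, the treewidth is 2 while every loop cutset has at least $\lfloor n/3\rfloor$ nodes.

Gao [1] showed that treewidth-based tractability is lost in random networks that are still sparse. If node $j$ selects each other node as a parent with probability $p_j$, his Theorem 5.2 gives linear treewidth when $\prod_j(1-p_j)<1/8$. That model can create directed cycles. Gao also proposed the acyclic version, in which parents must precede their child, but did not analyze it.

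Treewidth is by now well understood in the classical random graph. Following the bounds of [4, 5], it was shown to be linear for every constant average degree above one [6, 7]. Do, Erde and Kang [8] proved that at average degree $1+\varepsilon$, with $\varepsilon\to0$ and $\varepsilon^3n\to\infty$, it has order $\varepsilon^3n$, which is also the order of the number of excess edges. Their proof uses the configuration model and does not apply to ordered networks.

For $p_j=c/j$, the graph underlying the acyclic model is Dubins' uniformly grown random graph. Its giant component appears at $c=1/4$ [9, 10] and contains a fraction $\exp(-(\pi+o(1))/(2\sqrt{c-1/4}))$ of the nodes as $c\downarrow1/4$ [11]. See [12] for the critical window. The stability theorem of [13] implies linear treewidth for $c>1/4$, with an unspecified constant. We know of no earlier determination of its order near the transition.

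In this paper we ask how far treewidth-based tractability can extend in the acyclic model. We prove a lower bound on treewidth that needs no assumption on the numbers of parents. It shows that the join-tree algorithm, at treewidth $w$, improves the exponent of cutset conditioning by a factor of at most $O(\ln(2n/w))$, except with probability $e^{-w}$. We construct models that attain this factor for polynomially large $w$.

For $p_j=c/j$ we determine the order of the treewidth on both sides of the transition. It is $(1+o(1))\ln n/\ln\ln n$ for $0<c\le1/4$, although $\prod_j(1-p_j)\to0$. Thus Gao's sufficient condition does not carry over to acyclic networks. For $1/4<c\le1$ it is linear, with a coefficient of order $\exp(-\pi/\sqrt{c-1/4})$.

Section 2 gives the models and two known lemmas. In section 3 we show that many loops closed inside one component force a proportionally large treewidth. Section 4 contains the general lower bound and the matching construction, and section 5 treats the phase transition. Section 6 lists open questions.

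## 2 BAYESIAN NETWORKS AND THEIR RANDOM MODELS

### 2.1 ACYCLIC RANDOM MODELS

The nodes are $[n]=\{1,\dots,n\}$, and node $j$ has a parent set $pa(j)\subseteq[j-1]$. Each arc has a parent as its *tail* and the child as its *head*.

**Definition 2.1** *In $\mathcal A(n,\mathbf d)$, where $0\le d_j\le j-1$, the sets $pa(j)$ are independent, and $pa(j)$ is a uniformly random $d_j$-subset of $[j-1]$. In $\mathcal A(n,\mathbf p)$, each arc $i\to j$ with $i<j$ is present independently with probability $p_j$.*

Conditioned on the numbers of parents, the second model is an instance of the first. We write *whp* for "with probability tending to one as $n\to\infty$".

### 2.2 TREEWIDTH AND LOOP CUTSETS

The *family* of $j$ is $\{j\}\cup pa(j)$, and the *moral graph* makes each family a clique. Let $\mathrm{tw}$ be its treewidth, and let $\Delta=\max_j|pa(j)|$. Let $G_t$ be the undirected graph on $[t]$ formed by the arcs alone. Its cycle rank $\beta_t$ is the number of edges minus the number of nodes plus the number of components, with $\beta_0=0$.

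**Definition 2.2** *A loop cutset is a set of nodes such that deleting their outgoing arcs turns $G_n$ into a forest. Its minimum size is denoted by $\ell$. We also put*
$$b=\min_{0\le t\le n}\,(t+\beta_n-\beta_t).$$

Insert the arcs in order of their heads, and call an arc *closing* if its ends are already connected. Exactly $\beta_n-\beta_t$ closing arcs have head greater than $t$. Their tails, together with $[t]$, form a loop cutset. Also, a network whose arcs form a forest has treewidth at most $\Delta$. Hence
$$\Delta\le \mathrm{tw}\le \ell+\Delta\le b+\Delta. \tag{1}$$
The quantity $b$ is computed just by counting arcs and components.

**Lemma 2.1** [14, Chapter 7] *Let $M$ be a graph with nonnegative vertex weights. There is a set $Z$ of at most $\mathrm{tw}(M)+1$ vertices such that each component of $M-Z$ has at most half of the total weight.*

**Lemma 2.2** [13, Theorem 3.1 and Sections 6 and 16.1] *Let $p_j=c/j$ with $0<c\le1$ fixed. For fixed $0\le a<1$, define an operator on $L^2(a,1)$ by*
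$$(\Lambda_af)(x)=\int_a^1\frac{c\,f(y)}{\max(x,y)}\,dy .$$

1. *If $\|\Lambda_a\|\le1$, the largest component of the subgraph of $G_n$ induced by the nodes greater than $an$ has size $o_p(n)$.*
2. *If $c>1/4$, the largest component of $G_n$ has size $(\theta+o_p(1))n$. Here $\theta=\int_0^1\rho>0$, where $\rho:(0,1]\to[0,1]$ satisfies $\rho=1-\exp(-\Lambda_0\rho)$.*

## 3 HISTORIES AND RANDOMLY GLUED TREES

We separate the information about which components merge from the information about where the arcs land inside them.

**Definition 3.1** *The history of a network records, for every $j$, the vertex sets $A$ of the components of $G_{j-1}$ and the numbers $f_j(A)=|pa(j)\cap A|$.*

By induction on $j$, replacing each $pa(j)\cap A$ by any subset of $A$ of the same size preserves the history. Therefore, given the history, these sets are independent and uniformly distributed. **Throughout this section we condition on the history.**

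Fix a component $C$ of some $G_t$ and an integer $1\le m\le|C|$. We build a random graph $T$ whose edges are called *slots*. Each slot $e$ joins an auxiliary vertex to a node $x_e$, its *end*, chosen in a set $A_e\subseteq C$, its *range*. There are two kinds of auxiliary vertices.

1. Each $j\in C$ with a parent has a *junction*. The junction has one slot with range $\{j\}$. It also has one slot with range $A$ for each component $A$ of $G_{j-1}$ with $f_j(A)>0$. The end of that slot is a uniformly chosen member of $pa(j)\cap A$.
2. There are $2m$ *terminals*. Each has one slot, with range $C$ and an independent uniform end.

The ends are independent and uniform in their ranges. For every choice of ends, $T$ is a tree, because each junction glues disjoint trees together. The neighbors of a junction form a clique of the moral graph.

The ranges of two different junction slots are disjoint or strictly nested. Moreover, if $A_e\subsetneq A_{e'}$, then $A_{e'}$ contains every range at the junction of $e$.

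Let $T^*$ be the smallest subtree containing the terminals, and let $U=V(T^*)\cap C$. The leaves of $T^*$ are exactly the $2m$ terminals. So $T^*$ has at most $2m$ *branch vertices*, meaning vertices of degree at least three, and their degrees sum to at most $6m$.

The history is arbitrary, so $T$ may have large degrees. The following switching argument shows that they are nevertheless harmless in $T^*$.

**Lemma 3.1** *For every $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon$, such that with probability at least $1-2e^{-m}$ every set of at most $\delta m$ nodes of $C$ is incident with at most $\varepsilon m$ edges of $T^*$.*

*Proof:* Choose $0<\eta<1$ with $2^8\eta^{\varepsilon/2}\le e^{-1}$. Then choose $\delta$ with $\delta/\eta\le e^{-2}$ and $\delta(3+2/\eta)\le\varepsilon/2$.

If $|U|<\delta m/\eta$, then $u=\lfloor\delta m/\eta\rfloor\ge1$, and the ends of all terminal slots lie in a set of size $u$. This has probability at most
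$$\binom{|C|}{u}\Big(\frac u{|C|}\Big)^{2m}\le e^u\Big(\frac u{|C|}\Big)^{2m-u}\le\Big(\frac{eu}m\Big)^m\le e^{-m}.$$

Call an outcome $x=(x_e)$ *bad* if the conclusion fails and $|U|\ge\delta m/\eta$. For each bad $x$, fix a violating set and let $Z$ consist of the branch vertices in it. Reserve three slots of $T^*$ at each node of $Z$. More than $\varepsilon m-3\delta m$ unreserved slots of $T^*$ end in $Z$.

Call a slot $e$ of $T^*$ *crowded* if $|Z\cap A_e|>\eta|U\cap A_e|$. No terminal slot is crowded, since $|Z|\le\eta|U|$.

For junction slots of $T^*$, the sets $U\cap A_e$ are nonempty and distinct. Indeed, if $A_e\subsetneq A_{e'}$, the junction of $e$ has a second slot in $T^*$, whose end lies in $(U\cap A_{e'})\setminus A_e$. The maximal crowded ranges are disjoint, so together they contain at most $|Z|/\eta$ nodes of $U$. A family of distinct nonempty subsets of a $k$-set, any two nested or disjoint, has at most $2k$ members. Hence at most $2\delta m/\eta$ slots are crowded.

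Let $R$ be the set of slots of $T^*$ that end in $Z$ and are neither reserved nor crowded. Then $|R|\ge\varepsilon m/2$. Form an outcome $y$ by moving the end of each $e\in R$ to an arbitrary node of $U\cap A_e$.

In $T(y)$, the slots of $T^*(x)$ form an acyclic graph with the same vertex set and the same number of edges as before. They therefore still form a tree. Nodes of $Z$ keep degree at least three, and no other vertex loses an edge, so this tree is $T^*(y)$. In particular, $U$ is unchanged. Every node of $U$ has at least two slots of this tree outside $R$. Consequently, in $T^*(y)$ all nodes of $Z$, and all ends of slots in $R$, are branch vertices.

Let each bad $x$ divide one unit of mass equally among these $\prod_{e\in R}|U\cap A_e|$ outcomes $y$. A given $y$ determines $U$, and leaves at most $2^{2m}$ possibilities for $Z$ and $2^{6m}$ for $R$. For each possibility, at most $\prod_{e\in R}|Z\cap A_e|$ outcomes $x$ contribute. Since no slot of $R$ is crowded, their total contribution is at most $\eta^{|R|}$. Thus $y$ receives mass at most
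$$2^{8m}\eta^{\varepsilon m/2}\le e^{-m}.$$
All outcomes are equally likely, so the probability of a bad outcome is at most $e^{-m}$. ∎

Next we use the tree to limit the number of cuts in a union bound, an idea due to Luczak and McDiarmid [15] and applied to treewidth in [8]. Working with $T^*$ instead of a spanning tree avoids a logarithmic loss.

**Lemma 3.2** *Let $M$ be the graph on $C$ in which the neighbors of each junction form a clique and, for $1\le i\le m$, the ends of terminal slots $2i-1$ and $2i$ are adjacent if distinct. There is an absolute constant $\delta>0$ such that*
$$Pr\{\mathrm{tw}(M)+1\le\delta m\}\le4e^{-m/200}.$$

*Proof:* Choose $0<\varepsilon\le3/64$ with $(8e/\varepsilon)^\varepsilon\le e^{1/200}$, and take $\delta$ from Lemma 3.1. The terminals are exchangeable, so we may pair them by a uniformly random perfect matching independent of $T$. Fix a $T$ satisfying the conclusion of Lemma 3.1.

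Suppose that $\mathrm{tw}(M)+1\le\delta m$. Weight each node by the number of terminals attached to it, and take $Z$ from Lemma 2.1. The weight of $Z$ is at most $\varepsilon m$, and each component of $M-Z$ has weight at most $m$. Some union of components therefore carries a set $I$ of terminals with $m/2\le|I|\le m$. This set has two properties.

1. It is a union of terminal sets of components of $T^*-F$, for some set $F$ of at most $\varepsilon m$ edges. Take for $F$ the edges incident with $Z$.
2. At most $\varepsilon m$ matching pairs have exactly one member in $I$, since the other member must be attached to $Z$.

Suppressing the vertices of degree two in $T^*$ leaves at most $4m$ edges. The number of sets with property 1 is thus at most
$$(4e/\varepsilon)^{\varepsilon m}\,2^{\varepsilon m+1}\le2e^{m/200}.$$

For a fixed $I$ with $m/2\le|I|\le m$, expose the partner of an unmatched member of $I$, and do so $\lceil m/4\rceil$ times. Each time, the partner is outside $I$ with conditional probability at least $3/8$. By Chernoff's bound, property 2 has probability at most $e^{-3m/256}\le e^{-m/100}$. The total failure probability is at most $2e^{-m}+2e^{-m/200}$. ∎

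For $j>t$, let $C_j$ be the component of $G_{j-1}$ containing $C$. Define
$$\lambda(C)=\sum_{j>t:\ |C_j|\le2|C|}\max\{f_j(C_j)-1,\,0\}.$$
This counts the loops closed in the component before its size more than doubles. It is determined by the history.

**Theorem 3.1** *There is an absolute constant $\alpha>0$ with the following property. If the history has a component $C$ of some $G_t$ with $\min\{|C|,\lambda(C)\}\ge x>0$, then, conditionally on the history,*
$$Pr\{\mathrm{tw}+1\le\alpha x\}\le5e^{-\alpha x}.$$

*Proof:* For each $j$ in the sum, generate $pa(j)\cap C_j$ by drawing uniformly from $C_j$ until $f=f_j(C_j)$ distinct nodes have appeared. Group the first $f$ draws into $\lfloor f/2\rfloor$ pairs. Altogether this gives at least $x/2$ independent pairs. The two members of a pair are equal or adjacent in the moral graph.

Each pair lies in $C\times C$ with probability at least $1/4$. Except with probability $e^{-x/64}$, at least $m=\lceil x/16\rceil\le|C|$ pairs do so. Given which pairs do, they are independent and uniform in $C\times C$. They are also independent of the junction slots, which involve only the parent sets of nodes $j\le t$.

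Use the first $m$ such pairs as the ends of the terminal slots. Then $M$ is a subgraph of the moral graph, and Lemma 3.2 gives the result with $\alpha=\min\{\delta/16,1/3200\}$. ∎

## 4 TREEWIDTH WITH ARBITRARY NUMBERS OF PARENTS

We now show that the inequality $\mathrm{tw}\le b+\Delta$ can almost be reversed for random networks.

**Theorem 4.1** *There is an absolute constant $K$ such that, in every model $\mathcal A(n,\mathbf d)$ or $\mathcal A(n,\mathbf p)$ and for every integer $1\le w\le n$,*
$$Pr\{\mathrm{tw}\le w\ \text{ and }\ b>Kw\ln(2n/w)\}\le e^{-w}.$$
*In particular, the same holds with $\ell$ in place of $b$.*

*Proof:* It suffices to treat $\mathcal A(n,\mathbf d)$, and by (1) we may assume $\Delta\le w$. Put $W=\lceil8/\alpha\rceil w\ge4w$. Since $b\le n$, we may assume $n>2W$.

Call a history *rich* if it satisfies the hypothesis of Theorem 3.1 with $x=W/2$. Then
$$Pr\{\text{the history is rich and }\mathrm{tw}\le w\}\le5e^{-4w}\le\tfrac12e^{-w}. \tag{2}$$
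Let $Y$ be the number of closing arcs with head greater than $2W$. Then $b\le2W+Y$, and our task is to bound $Y$.

Reveal the arcs in order of their heads, using a uniformly random order among arcs with the same head. Let $S_j$ be the sum of the squared component sizes of $G_j$. We first bound two special classes of arcs.

*Arcs into jumps.* Call $j$ a *jump* if $S_j>W^2$ and $S_{j-1}\le0.91S_j$. Since $S_j$ is increasing and at most $n^2$, there are $O(\ln(n/W))$ jumps. They receive $O(w\ln(n/W))$ arcs.

*Central arcs.* Call a component $D$ of $G_{j-1}$ *dominant* if $|D|\ge W/2$ and $|D|^2>\frac23S_{j-1}$. There is at most one. A closing arc into $j$ is *central* if its tail is in this component. The number of central arcs into $j$ is $\max\{f_j(D)-1,0\}$.

Group the indices $j$ that have a dominant component by the value of $\lfloor\log_2S_{j-1}\rfloor$. There are $O(\ln(n/W))$ groups. Let $i$ be the first index of a group, with dominant component $C$. Let $j$ be any index of that group, with dominant component $D$. If $D$ did not contain $C$, we would have
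$$S_{j-1}\ge|C|^2+|D|^2>\tfrac23(S_{i-1}+S_{j-1}),$$
contradicting $S_{j-1}<2S_{i-1}$. So $D\supseteq C$, and $|D|^2<2S_{i-1}<3|C|^2$. The group therefore has at most $\lambda(C)$ central arcs. If the history is not rich, then $\lambda(C)<W/2$. In that case the total number $Y_0$ of central arcs is $O(W\ln(n/W))$.

*The remaining arcs.* We charge these to central arcs and to the growth of the potential
$$\Psi(s)=W\ln(1+\sqrt s/W),\qquad\text{for which}\qquad\Psi'(s)\ge\frac{\min\{W,\sqrt s\}}{4s}.$$

Consider a step that reveals an arc into $j>2W$, after $r$ arcs into $j$ have been revealed. In the current graph on $[j]$, let $Q$ be the component of $j$, let $q=|Q|$, and let $S$ be the sum of the squared component sizes. The next tail is uniform among $N=j-1-r$ nodes, which include all nodes outside $Q$. Let $\xi$ be the indicator that the arc is closing. With expectations conditioned on the past, $E\{\xi\}\le q/N$.

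If the tail falls in another component $B$, then $S$ increases by $2q|B|\le S$. Hence $\Psi(S)$ increases by at least
$$\frac{q\,|B|\,\min\{W,q\}}{4S}. \tag{3}$$
Put $\zeta=1$ if the arc is central. Otherwise, let $\zeta$ be the minimum of 1 and the increase of $\Psi(S)$. The past determines which of the following four cases holds.

1. *$q^2\le0.9S$.* By (3), a merger with $B$ gives $\zeta\ge q|B|/(4S)$. Hence
$$E\{\zeta\}\ge\sum_{B\ne Q}\frac{|B|}N\cdot\frac{q|B|}{4S}=\frac{q(S-q^2)}{4NS}\ge\frac q{40N}.$$

2. *$q^2>0.9S$ and $q\le W$.* A merger has probability $(j-q)/N\ge q/N$. By (3), it gives $\zeta\ge1/5$.

3. *$q^2>0.9S$, $q>W$, and $Q$ contains a component $D$ of $G_{j-1}$ with $|D|\ge0.9q$.* Then $|D|^2>0.729S$, so $D$ is dominant. The arc is central with probability at least $(0.9q-w)/N\ge q/(2N)$.

4. *$q^2>0.9S$, $q>W$, and there is no such $D$.* Then $S-S_{j-1}\ge q^2-0.9q^2\ge0.09S$, so $j$ is a jump.

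In cases 1–3 we have $E\{\xi\}\le40E\{\zeta\}$. Since $\xi,\zeta\in[0,1]$, it follows that
$$E\{e^{\xi/200-\zeta}\}\le E\{(1+\xi/100)(1-\zeta/2)\}\le1.$$
Take sums over all steps in cases 1–3. Multiplying these conditional bounds and applying Markov's inequality, we obtain, except with probability $e^{-w-1}$,
$$\sum\xi\le200\Big(w+1+\sum\zeta\Big)\le200\big(w+1+Y_0+\Psi(n^2)\big).$$

The steps in case 4 have already been counted among the arcs into jumps. Thus, if the last inequality holds and the history is not rich, then $b=O(w\ln(2n/w))$. Together with (2), this proves the theorem. ∎

**Corollary 4.1** *In any sequence of models $\mathcal A(n,\mathbf d)$ or $\mathcal A(n,\mathbf p)$, the treewidth is $\Omega(n)$ whp if and only if $b+\Delta=\Omega(n)$ whp. It is $o_p(n)$ if and only if $b+\Delta=o_p(n)$.*

*Proof:* Sum the bound of Theorem 4.1 over $w\ge\ln n$. With $v=\max\{\mathrm{tw},\lceil\ln n\rceil\}$, we get $\mathrm{tw}\le b+\Delta\le v+Kv\ln(2n/v)$ whp. Both claims follow, since $x\ln(2/x)\to0$ as $x\to0$. ∎

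The result of [8] might suggest that the logarithm in Theorem 4.1 is unnecessary. It is necessary, because an ordered network can form loops at many scales that barely interact.

**Theorem 4.2** *Let $m=m(n)$ be an integer with $n^{1/3}\le m\le4^{-5}n$. There is a sequence $\mathbf p$ such that $\mathcal A(n,\mathbf p)$ whp satisfies*
$$\mathrm{tw}\le600m\qquad\text{and}\qquad\ell\ge\frac m{10}\ln\frac{2n}m .$$

*Proof:* Let $L=\lfloor\log_4(n/m)\rfloor-4\ge1$. We use consecutive blocks $k=1,\dots,L$. Block $k$ consists of $4^{k+3}m$ *roots*, with $p_j=0$, followed by $m$ *active* nodes, with $p_j=2^{-k}/m$. The first $k$ blocks have at most $4^{k+4}m\le n$ nodes. Any remaining nodes have $p_j=0$.

A root of block $k$ has at least two children in that block with probability at least
$$\binom m2\Big(\frac{2^{-k}}m\Big)^2(1-2^{-k})\ge\frac{4^{-k}}8 .$$
These events are independent, and the expected number of such roots is at least $8m$. Whp every block has at least $2m$ of them. Any $m$ of them, together with the $m$ active nodes of the block, span at least $2m$ arcs out of roots, and hence a cycle of such arcs. A loop cutset therefore contains at least $m$ roots of each block. This gives $\ell\ge mL\ge\frac m{10}\ln(2n/m)$.

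An active node of block $k$ has expected number of parents at most $2^{k+8}\le16\sqrt{n/m}\le16m$. By Chernoff's bound, $\Delta\le32m$ whp.

Call a node *shared* if it belongs to the families of at least two active nodes. Let $V_k$ be the set of shared nodes that belong both to such a family from a block at most $k$ and to one from a block at least $k$. Arrange $V_1,\dots,V_L$ in a path, and attach the family of each active node of block $k$ to $V_k$ as a leaf. Apart from isolated nodes, this is a tree decomposition of the moral graph.

Only nodes of the first $k$ blocks can lie in $V_k$. A root of block $i\le k$ does so with probability at most
$$\Big(\sum_{r\ge i}2^{-r}\Big)\Big(\sum_{s\ge k}2^{-s}\Big)=2^{2-i-k}.$$
An active node of a block before $k$ does so with probability at most $2^{1-k}$. Hence
$$E\{|V_k|\}\le\sum_{i\le k}4^{i+3}m\,2^{2-i-k}+(k-1)m2^{1-k}+m\le514m .$$
Whether a node lies in $V_k$ depends only on its outgoing arcs, so these events are independent. By Chernoff's bound, whp $|V_k|\le600m$ for all $k$. ∎

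If $n^\gamma\le m<n^{1/3}$ for a fixed $\gamma>0$, apply the construction to the first $m^3$ nodes and leave the others isolated. This gives $\ell=\Omega(\gamma m\ln n)$. Thus Theorem 4.1 has the optimal order for all $w\ge n^\gamma$.

## 5 THE PHASE TRANSITION OF TREEWIDTH

When $p_j=c/j$, each node has about $c$ parents on average. In this case Theorem 3.1 gives the treewidth without a logarithmic loss.

**Theorem 5.1** *There is an absolute constant $K$ such that the following hold in $\mathcal A(n,\mathbf p)$ with $p_j=c/j$ and $c$ fixed.*

1. *If $0<c\le1/4$, then $0\le E\{\mathrm{tw}-\Delta\}\le K$. Consequently $\mathrm{tw}=(1+o_p(1))\ln n/\ln\ln n$.*
2. *If $1/4<c\le1$, then whp*
$$K^{-1}\,n\,e^{-\pi/\sqrt{c-1/4}}\ \le\ \mathrm{tw}\ \le\ K\,n\,e^{-\pi/\sqrt{c-1/4}} .$$

*Proof of part 1:* We need a bound on the expected number of paths between two nodes. Sharper bounds of this kind appear in [9, 10], but a short argument suffices here.

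Let $P$ be the infinite matrix with zero diagonal and $P(i,k)=1/(4\max\{i,k\})$ for $i\ne k$. Put $y_k=k^{-1/2}$ and $v_k=k^{-3/4}$. Comparing sums with integrals gives
$$(Py)_k\le y_k-\frac1{4k},\qquad(Pv)_k\ge\frac43v_k-\frac5{4k}.$$
The positive vector $z=5y-v$ therefore satisfies $Pz\le z-v/3$. Iterating, $\sum_{r\ge0}P^rv\le3z\le15y$.

Let $\Gamma=\sum_{r\ge1}P^r$. Since $P(l,i)\le\frac14v_l\,i^{-1/4}$, we have $\Gamma(k,i)\le4k^{-1/2}i^{-1/4}$. As $\Gamma$ is symmetric, taking a geometric mean gives
$$\Gamma(i,k)\le4(ik)^{-3/8}.$$

A component with two cycles contains one of three subgraphs: three internally disjoint paths with common ends, two disjoint cycles joined by a path, or two cycles sharing one vertex. The number $X$ of these subgraphs in $G_n$ satisfies
$$E\{X\}\le\sum_{i,k}\big(\Gamma(i,k)^3+\Gamma(i,i)\Gamma(i,k)\Gamma(k,k)\big)+\sum_i\Gamma(i,i)^2 .$$
The right side is a finite absolute constant, since its terms are $O((ik)^{-9/8})$ and $O(i^{-3/2})$.

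Delete one arc from each such subgraph. Every remaining component has at most one cycle, so by (1) the resulting network has treewidth at most $\Delta+1$. Adding the tails of the deleted arcs to every bag gives $\mathrm{tw}\le\Delta+1+X$. Finally, the standard estimate for the maximum of the independent variables $\mathrm{Bin}(j-1,c/j)$ gives $\Delta=(1+o_p(1))\ln n/\ln\ln n$.

*Proof of part 2:* Write $\omega=\sqrt{c-1/4}$ and $L=\pi/\omega$. In the coordinate $s=-\ln x$, the operator of Lemma 2.2 becomes
$$(\Lambda_af)(s)=c\int_0^sf(r)\,dr+ce^s\int_s^{-\ln a}e^{-r}f(r)\,dr. \tag{4}$$

For the upper bound we delete the oldest nodes, an operation studied for preferential attachment networks in [16]. Let $\varphi=\arctan(2\omega)$, $L_0=(\pi-2\varphi)/\omega$ and $a=e^{-L_0}$. Since $\varphi\le2\omega$, we have $a\le e^{4-L}$.

The function $u(s)=e^{s/2}\sin(\omega s+\varphi)$ is positive on $[0,L_0]$, and $u'(s)=\sqrt c\,e^{s/2}\sin(\omega s+2\varphi)$. It satisfies
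$$cu=u'-u'',\qquad u'(0)=u(0),\qquad u'(L_0)=0.$$
Substituting in (4) gives $\Lambda_au=(u-u')+u'=u$. By Schur's test, $\|\Lambda_a\|\le1$. So deleting the nodes up to $an$ leaves only components of size $o_p(n)$ in $G_n$.

The same is true in the moral graph, because a common child of two remaining nodes also remains. Hence $\mathrm{tw}\le an+o_p(n)\le55ne^{-L}$ whp.

For the lower bound, we first prove that the constant $\theta$ of Lemma 2.2 satisfies
$$\theta\ge e^{-L/2}/36. \tag{5}$$
The exponent is known from [11], and this order was derived nonrigorously for a related model in [17]. We need the bound to within a constant factor.

Let $g=\Lambda_0\rho\ge0$ and $\sigma=c\theta>0$. By (4) and $\rho=1-e^{-g}$,
$$g''=g'-c(1-e^{-g}),\qquad g(0)=g'(0)=\sigma.$$
Thus $h=e^{-s/2}g$ satisfies $h''+\omega^2h=F$, where
$$0\le F=ce^{-s/2}(g-1+e^{-g})\le\tfrac c2e^{s/2}h^2 .$$
By variation of constants,
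$$h(s)=\sigma\Big(\cos\omega s+\frac{\sin\omega s}{2\omega}\Big)+\int_0^s\frac{\sin\omega(s-r)}\omega F(r)\,dr. \tag{6}$$
On $[0,L]$ the first term is at most $\sigma(1+(L-s)/2)$, because $\sin\omega s=\sin\omega(L-s)$.

Suppose that (5) fails. As long as $h(r)\le\sigma(2+(L-r)/2)$ on $[0,s]$, where $s\le L$, the integral in (6) is at most
$$\frac c2\sigma^2e^{L/2}\int_0^\infty x\,(2+x/2)^2e^{-x/2}\,dx=36c\,\sigma^2e^{L/2}<\sigma .$$
The assumed bound on $h$ is then strict at $s$. It holds at $0$, so by continuity it holds on all of $[0,L]$. But now (6) gives $h(L)<-\sigma+\sigma=0$, a contradiction. This proves (5).

Let $t=\lceil2n/3\rceil$, and let $C$ be a largest component of $G_t$. Apply Lemma 2.2 at times $t$ and $n$. Whp $|C|\ge0.6\,\theta n$, and every component of $G_n$ has size at most $2|C|$.

Given $G_t$, the numbers $|pa(j)\cap C|$ for $j>t$ are independent $\mathrm{Bin}(|C|,c/j)$ variables. When $|C|\ge0.6\,\theta n$, their means lie in $[\theta/8,1]$. Each is then at least two with probability at least $\theta^2/400$, for large $n$. Hence whp
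$$\min\{|C|,\lambda(C)\}\ge\theta^2n/1500 .$$
Theorem 3.1 gives $\mathrm{tw}+1>\alpha\theta^2n/1500$ whp, and (5) completes the proof. ∎

## 6 CONCLUSIONS AND FUTURE WORK

Gao [1] argued that purely random networks are poor benchmarks for tree-decomposition algorithms. Theorem 4.1 shows that, when parents are chosen uniformly among predecessors, no tuning of their numbers can produce a large separation between treewidth and loop cutset size. For polynomially large treewidth $w$, the largest attainable ratio has order $\ln(2n/w)$. In the model $p_j=c/j$, the treewidth stays essentially at its trivial lower bound through the critical point. It then becomes linear, with a coefficient that vanishes faster than every power of $c-1/4$.

Two questions remain open. The construction of Theorem 4.2 uses nodes with many parents, and we do not know the optimal ratio when the number of parents is bounded. We also do not know whether Theorem 4.1 is optimal throughout the range $w=n^{o(1)}$.
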